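# The Optimal Error Floor Exponent of Quantized Averaged Gradient Descent with Predetermined Positive Step-Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantized averaged gradient descent (QuAGD) alternates local gradient steps with finite-time quantized averaging over a directed graph. It approaches the minimizer only up to an error floor. With quantization level $\Delta$, dimension $p$ and condition number $\kappa$, the best constant step-size gives a worst-case floor of order $\kappa\Delta\sqrt p$. We determine how far step-sizes alone can lower this floor. For smooth strongly convex costs, predetermined positive step-sizes, and guarantees that hold uniformly in the dimension and the network size, the optimal floor is $\kappa^{\gamma+o(1)}\Delta\sqrt p$, where
$$\gamma=\frac{2-\nu}{3-2\nu}=0.8503\ldots,\qquad \nu=\log_{1+\sqrt2}2 .$$
We construct a periodic schedule that converges linearly to this floor, with a bound at every iterate. The matching lower bound uses the actual rounding of QuAGD. It holds even if only the last iterate counts and the horizon is chosen freely.

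**Keywords:** Distributed optimization, quantized communication, step-size schedules, lower bounds.

## 1. Introduction

In distributed optimization, $n$ nodes cooperate to solve
$$\min_{x\in\mathbb R^p}F(x)=\sum_{i=1}^n f_i(x),$$
where only node $i$ knows $f_i$. For directed networks of limited bandwidth, Rikos et al. (2023a) introduced QuAGD, in which the nodes take local gradient steps and then agree on a quantized average of the results. Their convergence theorem bounds the step-size from below as well as from above. The admissible interval is nonempty only for $\kappa<3+2\sqrt2$.

Long steps are attractive in this algorithm because it quantizes the estimate rather than the gradient. The rounding error of an iteration is therefore of order $\Delta$ per coordinate, whatever the step-size. A constant step-size cannot be long without causing divergence, but a time-varying one occasionally can. This raises the question of how much *accuracy* a step-size schedule can gain.

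Later work modified other parts of QuAGD. In Rikos et al. (2023b), the quantization level is refined during the run. In Wu et al. (2026), momentum accelerates the transient, and the residual bound corresponds to a distance $O(\kappa\Delta\sqrt p)$ from the minimizer.

In exact arithmetic, schedules are now well understood. In Altschuler and Parrilo (2023a,b), the authors introduce silver step-sizes, which halve the distance to the minimizer in $O(\kappa^\nu)$ iterations. In Grimmer et al. (2024) and Zhang and Jiang (2024), such schedules are built by joining shorter ones. After the lower bound of Ma and Chen (2026), the silver exponent was proved optimal in Ye and Liu (2026), Liu and Ye (2026), and Jeong and Hong (2026).

Less is known in the presence of errors. In Agarwal et al. (2021), a fractal Chebyshev schedule is shown to amplify additive errors by $o(\kappa^{1.73})$ on quadratics. In Vernimmen and Glineur (2025), long steps are studied numerically under relative gradient errors. None of these works determines the best error floor.

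**Main Contributions.** We consider predetermined positive schedules that, after normalization, depend on $\kappa$ but not on $n$ or $p$. For every $\varepsilon>0$ and all large $\kappa$, we prove the following.

- A periodic *damped silver* schedule converges linearly to the floor $\kappa^{\gamma+\varepsilon}\Delta\sqrt p$. Its time constant is also at most $\kappa^{\gamma+\varepsilon}$ (Theorem 1).
- No schedule of any length halves the initial error, up to a floor below $\kappa^{\gamma-\varepsilon}\Delta\sqrt p$, on all instances (Theorem 2). The hard instances use large $n$ and $p$.

The exponent balances two effects. Suppose the longest normalized steps have order $S$, and measure errors in units of $\Delta\sqrt p$. Stability limits the average step to about $S^{1-\nu}$, so the rounding bias accumulates to $\kappa/S^{1-\nu}$. Moreover, each long step can turn one rounding error into a displacement of size $S$ in a new direction. About $\kappa/S$ such displacements persist at once, and together they have length $\sqrt{\kappa S}$. The two effects are equal at $S=\kappa^{1/(3-2\nu)}$, where both are $\kappa^\gamma$.

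Several of our tools have earlier sources. Lemma 1 is a perturbed version of the joining rules cited above. The checkpoint chain, the bent trajectory and the extremal splitting argument of Lemmas 5–7 follow the method of Ye and Liu (2026), which builds on Ma and Chen (2026). We prove the versions we need in full. The new ingredients are the damping construction, the realization of prescribed rounding decisions inside QuAGD, and the trade-off that produces $\gamma$.

## 2. Notation and Background

**Notation.** The norm $\|\cdot\|$ is Euclidean, $\mathbf 1$ is the all-ones vector, and $t_+=\max(t,0)$. Floors, positive parts and inequalities of vectors are taken componentwise. The constants $\nu=0.7864\ldots$ and $\gamma$ are those of the abstract.

**Smooth Convex Functions.** A function is $L$-smooth if its gradient is $L$-Lipschitz. A convex $1$-smooth function satisfies (Nesterov, 2004, Theorem 2.1.5)
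$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\|\nabla f(x)-\nabla f(y)\|^2. \tag{1}$$

Let $\varphi_0$ be convex and $L$-smooth, let $\iota$ be a vector, and let $\psi$ be continuous and convex on a compact interval $I$. The infimal convolution
$$\varphi(x)=\min_{t\in I}\{\varphi_0(x-t\iota)+\psi(t)\} \tag{2}$$
is convex and $L$-smooth, because its conjugate is that of $\varphi_0$ plus a convex function. Its gradient is $\nabla\varphi_0(x-t\iota)$ for any minimizing $t$.

**Quantized Averaging.** The averaging routine of Rikos et al. (2023a) redistributes integers while conserving their sum. It stops when its network-wide maximum and minimum differ by at most one, and it returns the minimum. We use only the resulting input–output relation: if the inputs have average $q$, all nodes obtain the same integer in $[q-1,q]$. For $q\notin\mathbb Z$, this integer is $\lfloor q\rfloor$.

## 3. Problem Formulation

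**Assumption 1.** Each $f_i:\mathbb R^p\to\mathbb R$ is $L_i$-smooth and $\mu_i$-strongly convex, with $\mu_i>0$. As in the corrected version of Rikos et al. (2023a), we set $L=\sum_iL_i$, $\mu=\sum_i\mu_i$ and $\kappa=L/\mu$.

**Assumption 2.** The $n\ge2$ nodes form a strongly connected digraph. They know $\Delta$ and a bound on the diameter, and they start from a common point $x_0\in\Delta\mathbb Z^p$.

A *schedule* is a predetermined sequence of numbers $h_k>0$. At iteration $k$, the nodes use the step-size $\alpha_k=nh_k/L$. They apply quantized averaging, coordinate by coordinate, to
$$\big\lfloor (x_k-\alpha_k\nabla f_i(x_k))/\Delta\big\rfloor ,$$
and multiply the output by $\Delta$ to obtain $x_{k+1}$. With $f=F/L$, this gives
$$x_{k+1}=x_k-h_k\nabla f(x_k)+e_k,\qquad \|e_k\|\le2\Delta\sqrt p. \tag{3}$$
From now on we normalize $L=1$, so that $\mu=1/\kappa$.

Let $x^*$ be the minimizer of $F$. A finite schedule $h_0,\dots,h_{K-1}$ *attains the floor $R$* if
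$$\|x_K-x^*\|\le\tfrac12\|x_0-x^*\|+R\Delta\sqrt p \tag{4}$$
for all instances with condition number $\kappa$, whatever $n$, $p$, $\Delta$ and $x_0$ may be.

**Problem P1.** Determine the infimum $R^*(\kappa)$ of the attainable floors, over all $K$ and all schedules.

Any uniform guarantee of linear convergence to a neighborhood of radius $R\Delta\sqrt p$ implies (4) for large $K$.

## 4. Distributed Optimization with Damped Silver Step-Sizes

A *block* $H$ is a nonempty finite sequence of steps, each at least $1/2$. Its *mass* $S$ is their sum, so its length satisfies $|H|\le2S$. The *join* $(H_1,b,H_2)$ concatenates $H_1$, a step $b\ge1/2$, and $H_2$. We also allow $b=0$, which means that no step is inserted.

### 4.1 The Damped Silver Schedule

Fix $\varepsilon\in(0,1/10]$ and choose the following constants in order.

- Choose $\varrho\in(\sqrt2-1,\,0.45)$ such that
$$\varrho^\varepsilon\Big(\frac1{\sqrt2}+\frac{\varrho^2}{2-\sqrt2}\Big)<1,\qquad 2\varrho^{\nu+\varepsilon}<1. \tag{5}$$
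This is possible because the bracket and $2\varrho^\nu$ both equal $1$ at $\varrho=\sqrt2-1$.
- Choose $J\ge1$ such that $2\varrho^{\nu+\varepsilon}(1+\frac1{2J})<1$.
- Choose $M_*\ge2$ so large that $\omega=\varepsilon/(4M_*)$ satisfies $\omega^{\nu+\varepsilon}(1+J)\le(\nu+\varepsilon)\varepsilon/4$.

> **Algorithm 1** (Damped silver block $\mathcal B(S,M)$)
>
> **Input:** mass $S\ge1$ and damping level $M\ge1$.
>
> 1. If $S\le1/\omega$, return $\lceil S\rceil$ steps equal to $S/\lceil S\rceil$.
> 2. Otherwise, if $M<M_*$, return
> $$\big(\mathcal B(\varrho S,\max\{1,(2-\sqrt2)M\}),\ (1-2\varrho)S,\ \mathcal B(\varrho S,\sqrt2M)\big).$$
> 3. Otherwise, return $\big(\mathcal B(\omega S,1),\ 0,\ \mathcal B((1-\omega)S,M)\big)$.

The nodes run QuAGD with the periodic repetition of $\mathcal B(\kappa^{1/(3-2\nu)},1)$. The recursion terminates because masses shrink geometrically. All levels that occur are below $2M_*$.

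Rule 2 is a slightly shortened silver recursion. Errors made in the second half of a block influence its final gradient more than errors made in the first half, and $M$ tracks this influence. Where $M$ is large, Rule 3 splits the block into small pieces with no long step between them. This happens rarely enough to leave the exponent of the length almost unchanged.

### 4.2 Convergence of the Damped Silver Schedule

For $\delta\le1$, a *$\delta$-run* is a sequence $x_{k+1}=x_k-h_k\nabla f(x_k)+e_k$, where $f$ is convex and $1$-smooth and $\|e_k\|\le\delta$. Write $a(x)=1+\|\nabla f(x)\|^2$. A block $H$ of mass $S$ has *defect* $d\ge0$ if every $\delta$-run of $H$, from a point $x$ to a point $w$, satisfies
$$\|w-z\|^2+2S(f(w)-f(z))+S^2\big((1-d)a(w)-1\big)\le\|x-z\|^2+2|H|\delta\|w-z\| \tag{6}$$
for all $z$.

**Lemma 1.** There is an absolute constant $C_1\ge2$ with the following properties.

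(i) A single step $h\in[1/2,1]$ has defect $C_1\delta$.

(ii) Let $H_1,H_2$ have masses $S_1,S_2$ and defects $d_1,d_2\le1$. Let $H=(H_1,b,H_2)$ have mass $S$, where $S_2\ge S/3$ and $b\le S_2/2$. Put $\Lambda=(S+S_1)/(S_2-b)$. If
$$\Lambda b^2\le(1-d_1)S_1^2-C_1\delta S^2, \tag{7}$$
then $H$ has defect $d_2+(S_1/S)^2d_1+C_1\delta$.

*Proof.* (i) Let $g=\nabla f(x)$ and $g'=\nabla f(w)$. By (1) and $h\le1$,
$$f(x)-f(w)\ge\tfrac h2(\|g\|^2+\|g'\|^2)-\delta\|g'\|.$$
By convexity,
$$\|w-z\|^2-2\delta\|w-z\|\le\|x-hg-z\|^2\le\|x-z\|^2-2h(f(x)-f(z))+h^2\|g\|^2.$$
Combining the two and using $2h\delta\|g'\|\le2\delta h^2a(w)$ gives defect $2\delta$.

(ii) Let $u$ be the point reached after $H_1$, and define
$$g=\nabla f(u),\quad A=a(u),\quad B=(1-d_2)a(w),\quad \ell=\|u-w\|,$$
$$D=f(u)-f(w),\qquad U=S_2^2(B-1)-b^2\|g\|^2.$$
Convexity gives $D\le\|g\|\ell$. If $b>0$, the next point $u'$ satisfies
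$$\|u'-z\|^2\le\|u-z\|^2-2b(f(u)-f(z))+2\delta\|u-z\|+(b\|g\|+\delta)^2 .$$
Add (6) for $H_2$ and use $\|u-z\|\le\|w-z\|+\ell$. We obtain, also when $b=0$,
$$\begin{aligned}&\|w-z\|^2+2b(f(u)-f(z))+2S_2(f(w)-f(z))+U\\&\qquad\le\|u-z\|^2+2(|H|-|H_1|)\delta\|w-z\|+E,\end{aligned} \tag{8}$$
where $E=2\delta\ell+2b\delta\|g\|+\delta^2$.

Take $z=u$. Since $U\ge-S^2A$ and $S\ge1$, we get $\ell^2\le8S\sqrt A\,\ell+4S^2A$, and hence $\ell\le9S\sqrt A$. Thus $E$ and $|H|\delta\ell$ are $O(\Theta)$, where $\Theta=\delta S^2A$. All implied constants in this proof are absolute.

The choices $z=u$ and $z=w$ in (8) now give
$$\ell^2-2S_2D+U\le O(\Theta),\qquad 2bD+U\le\ell^2+O(\Theta).$$
Their sum yields
$$U\le(S_2-b)D+O(\Theta). \tag{9}$$
Substituting $\ell^2\ge2(S_2+b)D-(S_2+b)^2\|g\|^2$ in the first of them yields
$$U\le(S_2+b)^2\|g\|^2-2bD+O(\Theta). \tag{10}$$
Average (9) and (10) with weights proportional to $2b$ and $S_2-b$. The result is $U\le(S_2^2-b^2)\|g\|^2+O(\Theta)$, which implies
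$$B\le(1+O(\delta))A. \tag{11}$$

Next, add (6) for $H_1$ to (8), with $z$ arbitrary. This gives
$$\|w-z\|^2+2S(f(w)-f(z))+Z\le\|x-z\|^2+2|H|\delta\|w-z\|,$$
where $Z=2(S_1+b)D+U+S_1^2((1-d_1)A-1)-O(\Theta)$. We have
$$\Lambda=1+\frac{2(S_1+b)}{S_2-b}\le12,\qquad \Lambda(S_2^2-b^2)=S^2-S_1^2 .$$
Using (9) to bound $D$ from below, we find
$$Z+S^2\ge\Lambda S_2^2B+\big[(1-d_1)S_1^2-\Lambda b^2-O(\delta S^2)\big]A .$$
For $C_1$ large enough, (7) places the bracket in $[0,S^2]$. By (11),
$$Z+S^2\ge\big(S^2-d_1S_1^2-O(\delta S^2)\big)(1-d_2)a(w),$$
which proves the claim. ∎

**Lemma 2.** There are constants $C,c>0$, depending only on $\varepsilon$, such that the following holds for $S\ge1$, $H=\mathcal B(S,1)$ and $\delta=cS^{-\varepsilon}$.

(i) $|H|\le CS^{\nu+\varepsilon}$.

(ii) $H$ has defect $1$.

(iii) If $x^*$ minimizes $f$, every point of a $\delta$-run of $H$ from $x$ lies within $\|x-x^*\|+7S$ of $x^*$.

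*Proof.* We regard a block from Rule 1 as the join, with $b=0$, of its first step and the remaining steps. Every block is then a binary tree of joins. Give a single step the weight $W=1$, and give a join the weight
$$W=1+W_2+(S_1/S)^2W_1 .$$
We claim that, for large enough $C_2$ and $C_3$, all blocks $\mathcal B(S,M)$ with $M<2M_*$ satisfy
$$W\le C_2S^\varepsilon/M,\qquad |\mathcal B(S,M)|\le C_3(M+J)S^{\nu+\varepsilon}. \tag{12}$$

Under Rule 1, both left sides are bounded by constants. Under Rule 2, induction gives
$$W\le1+\frac{C_2S^\varepsilon}{M}\varrho^\varepsilon\Big(\frac1{\sqrt2}+\frac{\varrho^2}{2-\sqrt2}\Big),\qquad |\mathcal B|\le1+2\varrho^{\nu+\varepsilon}C_3\big(M+J+\tfrac12\big)S^{\nu+\varepsilon}.$$
The strict inequalities in the choice of $\varrho$ and $J$ absorb the two terms $1$ when $C_2$ and $C_3$ are large.

Under Rule 3, induction gives
$$W\le1+\frac{C_2S^\varepsilon}{M}\big(1-\varepsilon\omega+2M_*\omega^2\big)=1+\frac{C_2S^\varepsilon}{M}\Big(1-\frac{\varepsilon\omega}2\Big),$$
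$$|\mathcal B|\le C_3S^{\nu+\varepsilon}\big[\omega^{\nu+\varepsilon}(1+J)+(1-(\nu+\varepsilon)\omega)(M+J)\big].$$
The term $1$ is again absorbed. The last bracket is at most $M+J$ because $\omega M\ge\varepsilon/4$. This proves (12), and hence (i).

For (ii), note that every join has $S_2\ge S/3$ and $b\le S_2/2$. It also has $S_1^2-\Lambda b^2\ge c_0S^2$ for some $c_0=c_0(\varepsilon)\in(0,1]$. Under Rules 1 and 3, this holds because $b=0$ and $S_1/S$ is bounded below. Under Rule 2, it holds because
$$\frac{S_1^2-\Lambda b^2}{S^2}=\frac{(1-\varrho)(\varrho^2+2\varrho-1)}{3\varrho-1}>0 .$$
Now let $S$ be the mass of the whole block, and take $\delta=c_0/(2C_1C_2S^\varepsilon)$. By induction, every sub-block has defect $C_1\delta W\le c_0/2$. Indeed, this bound on $d_1$ implies (7), so Lemma 1 applies at each join.

We prove (iii) by induction on the tree. A single step $h\le1$ increases the distance to $x^*$ by at most $\delta\le2h$. For a join, let $r=\|x-x^*\|$. Inequality (6) for $H_1$ at $z=x^*$, together with (7), gives
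$$(\|u-x^*\|-|H_1|\delta)^2+b^2\|g\|^2\le r^2+S_1^2+|H_1|^2\delta^2 .$$
Since $\langle g,u-x^*\rangle\ge0$, it follows that
$$\|u-bg-x^*\|\le\sqrt{\|u-x^*\|^2+b^2\|g\|^2}\le r+S_1+2|H_1|\delta\le r+5S_1 .$$
Hence $H_2$ starts within $r+7S_1$ of $x^*$, and the induction closes. ∎

**Theorem 1.** For every $\varepsilon>0$ and all sufficiently large $\kappa$, there is a periodic schedule, depending only on $\varepsilon$ and $\kappa$, with the following property. Under Assumptions 1–2, for every $k\ge0$,
$$\|x_k-x^*\|\le2\exp(-k/\kappa^{\gamma+\varepsilon})\,\|x_0-x^*\|+\kappa^{\gamma+\varepsilon}\Delta\sqrt p .$$

*Proof.* We may assume $\varepsilon\le1/10$. Let $S=\kappa^{1/(3-2\nu)}\le\kappa$, and take $H$ and $\delta$ from Lemma 2. Put $\Gamma=2\Delta\sqrt p/\delta$. Replacing $f(x)$ by $f(\Gamma x)/\Gamma^2$ turns (3) into a $\delta$-run and preserves both curvature constants.

Let $r_j$ be the rescaled distance to the minimizer after $j$ periods. By (6) and strong convexity,
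$$(1+\mu S)r_{j+1}^2\le r_j^2+S^2+2|H|\delta r_{j+1}\le r_j^2+S^2+\frac{\mu S}2r_{j+1}^2+\frac{2|H|^2\delta^2}{\mu S}.$$
Therefore
$$r_j^2\le(1+\mu S/2)^{-j}r_0^2+2\kappa S+(2\kappa|H|\delta/S)^2 .$$
Set $j=\lfloor k/|H|\rfloor$, apply Lemma 2(iii), and undo the scaling:
$$\|x_k-x^*\|\le2e^{-kS/(6\kappa|H|)}\|x_0-x^*\|+\Gamma\big(\sqrt{2\kappa S}+7S\big)+\frac{4\kappa|H|}{S}\Delta\sqrt p .$$
We have $S\le\sqrt{\kappa S}=\kappa S^{\nu-1}=\kappa^\gamma$. Hence $\kappa|H|/S=O(\kappa^{\gamma+\varepsilon})$, and the last two terms are $O(\kappa^{\gamma+\varepsilon}\Delta\sqrt p)$. Running the construction with $\varepsilon/2$ absorbs the constants. ∎

**Remark 1.** The proof uses only (3). Theorem 1 therefore holds for gradient descent under arbitrary additive errors of norm at most $2\Delta\sqrt p$.

## 5. Lower Bound on the Error Floor

Throughout this section, $\kappa\ge4$ and the schedule $h_0,\dots,h_{K-1}$ attains the floor $R$. We set $\Delta=1$ and $\bar R=R+1$.

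### 5.1 Prescribing the Rounding Decisions

A *test function* is a $\mu$-strongly convex, $\frac34$-smooth function $f$ on $\mathbb R^p$ with minimizer $0$. A *lattice run* of $f$ starts at some time $k_0$ from a point of $\{-1,0\}^p$ and follows
$$z_k=x_k-h_k\nabla f(x_k),\qquad x_{k+1}=\lfloor z_k\rfloor-\beta_k,$$
where the vectors $\beta_k\in\{0,1\}^p$ are arbitrary.

Such runs can be reproduced by QuAGD. The reason is that a node with a tiny gradient still rounds down by a whole level in each coordinate where that gradient is positive.

**Lemma 3.** For all sufficiently large $p$, every lattice run of every test function satisfies $\|x_K\|\le\bar R\sqrt p$.

*Proof.* Extend the run back to time $0$ by setting $x_k=0$ for $k<k_0$. The result is again a lattice run.

We first add a coordinate that serves as a clock. The polynomials $\prod_{j<k}(1-\chi h_j)$ in $\chi$ have distinct degrees, so some $\chi\in[\mu,3/4]$ gives them distinct nonzero values for $0\le k\le K$. Define
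$$\tau_{k+1}=\lfloor(1-\chi h_k)\tau_k\rfloor-1_{\{\tau_k>0\}} .$$
For a large integer $\tau_0$, which is independent of $p$, the numbers $\tau_k$ are distinct and nonzero. Put $w_k=(\tau_k,x_k)$ and $\tilde\beta_k=(1_{\{\tau_k>0\}},\beta_k)$.

Next, consider the convex function
$$\max_{k<K}\big\{\tau_k\tau-\tau_k^2/2+\zeta\langle2\beta_k-\mathbf 1,x\rangle\big\}.$$
For small $\zeta>0$, only the $k$-th term is active near $w_k$. Convolve this function with a smooth probability kernel of small support, and add a small positive multiple of $\|w\|^2$. The result $\psi$ is smooth and strongly convex. Its partial derivatives at $w_k$ are positive where $\tilde\beta_k$ equals $1$ and negative elsewhere.

Assign the costs
$$f_1(w)=f(x)+\chi\tau^2/2-\zeta'\langle\mathbf 1,w\rangle,\qquad f_2=\dots=f_n=t\psi .$$
Let $\tilde z_k=w_k-h_k\nabla f_1(w_k)$. For all small $\zeta'>0$, the vector $\tilde z_k$ has no integer coordinate, and $w_{k+1}=\lfloor\tilde z_k\rfloor-\tilde\beta_k$.

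At $w_k$, node 1 submits $\lfloor n\tilde z_k\rfloor-(n-1)w_k$. If $t>0$ is small, depending on $n$, every other node submits $w_k-\tilde\beta_k$. The average is
$$\big(\lfloor n\tilde z_k\rfloor-(n-1)\tilde\beta_k\big)/n,$$
which tends to $\tilde z_k-\tilde\beta_k$ as $n\to\infty$. For large $n$, it has no integer coordinate and its floor is $w_{k+1}$. Thus QuAGD follows $(w_k)$ exactly.

For small $t$, the numbers $L_1=1-\sum_{i\ge2}L_i$ and $\mu_1=\mu-\sum_{i\ge2}\mu_i$ are valid constants for $f_1$. The instance then has condition number $\kappa$. For small $\zeta'$ and $t$, its minimizer has norm at most $1$. Inequality (4) gives
$$\|x_K\|\le2+\tau_0/2+\sqrt p/2+R\sqrt{p+1},$$
which is at most $\bar R\sqrt p$ for large $p$. ∎

Applying (4) to $F(x)=\mu x^2/2$ with $x_0\to\infty$ gives $\big|\prod_k(1-\mu h_k)\big|\le1/2$. Hence $\sum_kh_k\ge\kappa/2$.

From now on we keep only the shortest suffix of the schedule whose sum is at least $\kappa/4$, and we relabel it $h_1,\dots,h_N$. Lattice runs start at $x_1$ and end at $x_{N+1}$. By minimality, the factors $1-\mu h_k$ with $k\ge2$ lie in $(0,1)$, and their product is at least $3/4$.

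**Lemma 4.** We have $N\le3\bar R$ and $\big(\sum_{k=1}^Nh_k^2\big)^{1/2}\le60\bar R$.

*Proof.* Take $f=\frac\mu2\|x\|^2$, $x_1=0$, $\beta_1=0$, and $\beta_k=\mathbf 1$ for $k\ge2$. Then $x_{N+1}\le-\frac34(N-1)\mathbf 1$, and Lemma 3 gives the first bound.

For the second bound, let $p\ge2N$ and take
$$f(x)=\frac\mu2\|x\|^2+\frac14\sum_{k=1}^N\langle u_k,x\rangle_+^2 .$$
We choose the orthonormal vectors $u_k$ during the run, in the manner of Nemirovsky and Yudin (1983).

Put $z_0=0$, and suppose that $u_1,\dots,u_{k-1}$ and $z_{k-1}$ are known. For uniformly random $\beta$, the component of $\lfloor z_{k-1}\rfloor-\beta$ orthogonal to $u_1,\dots,u_{k-1}$ has expected squared norm at least $(p-N)/4$. Choose $\beta$ so that this component has norm at least $\sqrt p/3$. Set $x_k=\lfloor z_{k-1}\rfloor-\beta$, and let $u_k$ be the direction of the component. All later vectors $u_j$ are orthogonal to $x_k$, so they do not affect $z_k$.

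Let $v(x)$ be the norm of the vector $(\min\{\langle u_j,x\rangle,0\})_{j\le N}$. The function $v$ is $1$-Lipschitz, $v(x)\le\|x\|$, and $v(x_1)=0$. Step $k$ multiplies the negative $u_j$-coordinates by $1-\mu h_k$. It multiplies the positive $u_k$-coordinate by $1-\mu h_k-h_k/2$. Therefore
$$v(x_{k+1})\ge\sqrt{(1-\mu h_k)^2v(x_k)^2+(h_k/2-1)_+^2\,p/9}-2\sqrt p .$$
By induction and the triangle inequality,
$$v(x_{N+1})+2N\sqrt p\ge\frac{\sqrt p}{4}\Big(\sum_k(h_k/2-1)_+^2\Big)^{1/2}.$$
The left side is at most $7\bar R\sqrt p$. Hence $(\sum_k h_k^2)^{1/2}\le56\bar R+2\sqrt N\le60\bar R$. ∎

If $\bar R\ge\kappa/240$, the desired lower bound already holds. We therefore assume $\bar R<\kappa/240$ in the rest of the proof. Then $h_1\le\kappa/4$, and the suffix has sum at most $\kappa/2$. Define
$$P_k=\prod_{1\le j<k}(1-\mu h_j)\in[\tfrac12,1],\qquad \eta_k=h_k/P_{k+1}\in[h_k,2h_k].$$

### 5.2 Amplification Along a Chain of Long Steps

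We now show that frequent long steps amplify a single rounding error exponentially. Fix $\varepsilon\in(0,1/10]$. For $a\ge0$, define the convex, positively homogeneous function
$$V(\xi)=\|(a\xi^{(1)},\xi^{(2)})_+\|,\qquad \xi\in\mathbb R^2 .$$

**Lemma 5.** There is $c=c(\varepsilon)\ge1$ with the following property. Take any $q\ge0$ positive steps with sum $s$, followed by a step $b\ge c$. Then there are $a\in[0,\sqrt2]$, $\ell>0$, and an orthonormal basis $(\iota,o)$ with $\iota\ge0$, such that the gradient descent iterates $\xi_0=\ell\iota,\xi_1,\dots,\xi_{q+1}$ of $V$ satisfy the following, where $r=\langle o,\xi_{q+1}\rangle$.

(a) $\ell\le(1+\varepsilon)s+c$ and $r\ge(1-\varepsilon)b$.

(b) For $j\le q$, we have $V(\xi_j)\ge16$ and $\langle o,\xi_j\rangle\le\varepsilon r/4$. The numbers $\langle\iota,\nabla V(\xi_j)\rangle$ are nonnegative and nonincreasing in $j$.

(c) $V(\xi_{q+1})=0$ and $-\varepsilon b\le\langle\iota,\xi_{q+1}\rangle\le0$.

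*Proof.* In both cases below we take $o=(\iota^{(2)},-\iota^{(1)})$.

*Large $s$.* Take $a=1+\varepsilon$, $\zeta=\varepsilon/4$ and $\xi_q=16(\zeta,1)$. We construct the earlier iterates backward. Given $\xi'>0$ and a step $\eta$, set
$$\xi=\Big(\frac{\xi'^{(1)}}{1-a^2\eta/v},\ \frac{\xi'^{(2)}}{1-\eta/v}\Big).$$
By the intermediate value theorem, some $v>a^2\eta$ gives $V(\xi)=v$. For this $v$ we have $\xi-\eta\nabla V(\xi)=\xi'$.

Bernoulli's inequality gives $\xi^{(1)}/\xi'^{(1)}\ge(\xi^{(2)}/\xi'^{(2)})^{a^2}>1$. Thus the slope $\xi_j^{(2)}/\xi_j^{(1)}$ increases with $j$, and $(X,Y)=\xi_0/16$ satisfies $Y^{a^2}\le X/\zeta$.

The gradients are nonnegative vectors with norms in $[1,a]$. Hence $16(X+Y)\ge s$ and $\|\xi_0\|\le as+32$. It follows that $Y\le\zeta X$ once $s\ge s_0(\varepsilon)$. For such $s$, set $\ell=\|\xi_0\|$ and $\iota=\xi_0/\ell$.

For $j\le q$ we have $V(\xi_j)\ge\xi_j^{(2)}\ge16$, and the increasing slopes give $\langle o,\xi_j\rangle\le0$. With $A=\operatorname{diag}(a,1)$,
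$$\langle\iota,\nabla V(\xi_j)\rangle=\langle A\iota,A\xi_j\rangle/\|A\xi_j\|.$$
The angle between $A\iota$ and $A\xi_j$ is acute and increases with $j$. This proves (b), given that $r\ge0$, which we check next.

The last gradient is $g=(a^2\zeta,1)/\sqrt{1+a^2\zeta^2}$. It satisfies $0\le\langle\iota,g\rangle\le\varepsilon$, $\langle o,g\rangle<0$ and $\|g\|\ge1$. Hence $r\ge(1-\varepsilon^2)b-32$ and $\langle\iota,\xi_{q+1}\rangle\ge-\varepsilon b$. Also $\xi_{q+1}\le0$ when $b\ge32$. This proves (a) and (c) for large $c$.

*Small $s$.* For $s<s_0$, take $a=0$, $\iota=(\sqrt{1-\varepsilon^2},\varepsilon)$ and $\ell=(16+s)/\varepsilon$. Every gradient used equals $(0,1)$, and $\xi_q^{(2)}=16$. Moreover,
$$r=(s+b)\sqrt{1-\varepsilon^2},\qquad \langle o,\xi_j\rangle\le s\ \ (j\le q),\qquad \langle\iota,\xi_{q+1}\rangle=\ell-\varepsilon(s+b).$$
All claims follow for large $c$. ∎

Put $\lambda=(1+\varepsilon)^2/(1-\varepsilon)\le2$.

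**Lemma 6.** Choose *checkpoints* $1\le t_1<\dots<t_m\le N$ with $b_i:=\eta_{t_i}\ge c$. Let $s_i=\sum_{t_{i-1}<k<t_i}\eta_k$, where $t_0=0$. Then
$$\prod_{i=1}^m\frac{b_i}{\lambda(s_i+\varepsilon b_i+c)}\le4\bar R. \tag{13}$$

*Proof.* We first build an exact trajectory in $\mathbb R^{m+1}$, with standard basis $\mathbf e_1,\dots,\mathbf e_{m+1}$. Under the substitution $X_k=P_ky_k$, gradient descent on $\frac\mu2\|X\|^2+\Phi(X)$ becomes
$$y_{k+1}=y_k-\eta_k\nabla\Phi(P_ky_k). \tag{14}$$

*The trajectory.* Stage $i$ consists of the steps $t_{i-1}<k\le t_i$. Apply Lemma 5 to these $\eta_k$, and identify $(\iota,o)$ with $(\mathbf e_i,\mathbf e_{i+1})$. Define
$$\theta_i=\varepsilon(\ell_i+b_i),\qquad D_1=1,\qquad v_i=\frac{D_i}{\theta_i+\ell_i},\qquad D_{i+1}=v_ir_i .$$
Start from $y_1=\mathbf e_1$. During stage $i$, let coordinates $i$ and $i+1$ follow $v_i(\theta_i\iota+\xi_j)$, and keep all other coordinates fixed. By (b) and (c), coordinate $i$ is at most $\varepsilon D_i/4$ before stage $i$. It lies in $[0,D_i]$ from then on.

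*The function.* Fix a stage and drop the index $i$. Let $\varphi_0=V^2/16$ where $V\le8$, and $\varphi_0=V-4$ elsewhere. Its gradient is $A\,\Pi(A\xi/8)$, where $A=\operatorname{diag}(a,1)$ and $\Pi$ projects onto the nonnegative part of the unit disc. Thus $\varphi_0$ is convex and $\frac14$-smooth.

Let $\pi_0>\dots>\pi_q$ be the values of $P_k$ in this stage. By (b), there is a nondecreasing convex function $\psi$ on $[\pi_q\theta,\pi_0\theta]$ with $\psi(\pi_q\theta)=0$ and slope $\langle\iota,\nabla V(\xi_j)\rangle$ at $\pi_j\theta$. Define $\varphi\ge0$ by (2). We evaluate it at coordinates $i,i+1$ of $P_ky_k/v_i$.

- *During the stage*, the argument is $\pi_j(\theta\iota+\xi_j)$. Since $V(\pi_j\xi_j)\ge8$, the value $t=\pi_j\theta$ satisfies the optimality condition in (2). The gradient is therefore $\nabla V(\xi_j)$.
- *Before the stage*, the argument is $u\iota$ with $u\le\varepsilon(\theta+\ell)/4\le\theta/2\le\pi_q\theta$. Since $V(-\iota)=0$, the choice $t=\pi_q\theta$ shows that $\varphi=0$.
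- *After the stage*, the argument is $P(\theta\iota+\xi)$, where $P\le\pi_q$ and $\xi$ lies on the segment from $\xi_{q+1}$ to $\langle\iota,\xi_{q+1}\rangle\iota$. By (c), $V(\xi)=0$. The choice $t=\pi_q\theta$ and subadditivity of $V$ again give $\varphi=0$.

Wherever $\varphi=0$, its gradient vanishes. Hence the trajectory satisfies (14) for
$$\Phi(X)=\sum_{i=1}^m v_i^2\,\varphi_i\big((X^{(i)},X^{(i+1)})/v_i\big).$$
Each coordinate occurs in at most two terms, so $\Phi$ is $\frac12$-smooth. Also $\Phi\ge0=\Phi(0)$. By (a), $D_{m+1}$ is at least the product in (13). Finally, $\|X_{N+1}\|\ge D_{m+1}/2$.

*Passing to a lattice run.* For large even $p$, choose a linear isometry $U:\mathbb R^{m+1}\to\mathbf 1^\perp\subset\mathbb R^p$ such that $U\mathbf e_1$ has entries $\pm1/\sqrt p$. Take the test function and starting point
$$f(x)=\frac\mu2\|x\|^2+\frac p4\,\Phi\Big(\frac{2U^\top x}{\sqrt p}\Big),\qquad x_1=\frac{\sqrt p}2U\mathbf e_1-\frac12\mathbf 1\in\{-1,0\}^p .$$

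Suppose the entries of $\beta_k$ are drawn independently, each equal to $0$ with probability given by the fractional part of the corresponding entry of $z_k$. Then $x_{k+1}-z_k$ has mean $-\mathbf 1$, and its entries have variance at most $1/4$. Since $U^\top\mathbf 1=0$, some choice of $\beta_k$ gives $\|U^\top(x_{k+1}-z_k)\|^2\le(m+1)/4$.

With these choices, $2U^\top x_k/\sqrt p\to X_k$ for each $k$ as $p\to\infty$. Lemma 3 gives $\|X_{N+1}\|\le2\bar R$, and (13) follows. ∎

### 5.3 Selecting the Checkpoints

Define $\sigma\in(0,\nu)$ by $1/\sigma=1/\nu+\log_4\lambda$.

**Lemma 7.** Consider a list $a_0,b_1,a_1,\dots,b_m,a_m$ of positive numbers. For $T\subseteq\{1,\dots,m\}$, deleting the $b_i$ with $i\in T$ cuts the list into pieces. Let $\Psi(T)$ be the product of the sums of these pieces, multiplied by $\prod_{i\in T}(\lambda/b_i)$. Then
$$\min_T\Psi(T)\le\Big(\sum_{i=0}^m a_i^\sigma\Big)^{1/\sigma}.$$

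*Proof.* We first show that, for $x,y>0$,
$$x+y+\lambda xy=1\quad\Longrightarrow\quad x^\sigma+y^\sigma\ge1. \tag{15}$$
Put $P=1/\nu$ and $G(t)=\log(1+t^P)+\log(1+(1-t)^P)$. The sign of $G'(t)$ is opposite to that of $g(t)-g(1-t)$, where $g(t)=t+t^{1-P}$. This difference is convex on $(0,1/2]$ and vanishes at $1/2$. Hence $G$ attains its maximum over $[0,1/2]$ at an endpoint, and both endpoint values are $\log2$. By symmetry,
$$t^P+(1-t)^P+(t(1-t))^P\le1\qquad(0\le t\le1).$$
Since $t(1-t)\le1/4$, it follows that $x+y+\lambda xy\le1$ for $x=t^{1/\sigma}$ and $y=(1-t)^{1/\sigma}$. Strict monotonicity in $x$ and $y$ now gives (15).

We proceed by induction on $m$, the case $m=0$ being trivial. Fix the $a_i$ and maximize $\min_T\Psi(T)$ over $b\in[0,\infty)^m$, reading $1/0$ as $\infty$. This function is positive and continuous. It tends to zero at infinity: along a subsequence, take for $T$ the diverging coordinates. Thus a maximizer exists. Let $\Psi^*$ be the maximum, and call $T$ *tight* if $\Psi(T)=\Psi^*$ at this maximizer.

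The value $\Psi(T)$ strictly decreases in $b_i$ if $i\in T$, and strictly increases otherwise. By maximality, each $i$ lies in some tight set, so $b_i>0$. Likewise, each $i$ is absent from some tight set.

Adding $i$ to a set multiplies $\Psi$ by $\lambda uv/(b_i(u+b_i+v))$, where $u$ and $v$ are the sums of the two new pieces. This factor strictly increases in $u$ and $v$. Consequently,
$$\Psi(T\cup T')\Psi(T\cap T')\le\Psi(T)\Psi(T'),$$
with strict inequality if $T$ and $T'$ are nonempty and disjoint. Intersections of tight sets are therefore tight, and so is $\emptyset$. Moreover, a minimal nonempty tight set $T_0$ is contained in every nonempty tight set.

Suppose $T_0$ contains distinct indices $i,j$ with $b_i\ge b_j$. Replace $(b_i,b_j)$ by $(b_i+t+t^3,\,b_j-t)$ for small $t>0$. Their sum increases and their product decreases. Thus $\Psi$ increases on every tight set, contradicting maximality. Hence $T_0=\{i\}$ for some $i$.

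Let $u$ and $v$ be the sums on the two sides of $b_i$. Then
$$\Psi^*=u+b_i+v=\lambda uv/b_i .$$
Applying (15) to $u/\Psi^*$ and $v/\Psi^*$ gives $(\Psi^*)^\sigma\le u^\sigma+v^\sigma$. Since $\{i\}$ is tight, $u$ and $v$ are the minimum values of $\Psi$ for the two shorter lists. The induction hypothesis completes the proof. ∎

**Theorem 2.** For every $\varepsilon_0>0$ and all sufficiently large $\kappa$, every finite positive schedule that attains a floor $R$ in the sense of (4) has $R\ge\kappa^{\gamma-\varepsilon_0}$. Together with Theorem 1, this gives
$$R^*(\kappa)=\kappa^{\gamma+o(1)} .$$

*Proof.* Let $Q(t)$ be the number of indices $k\le N$ with $\eta_k\ge t$. Choose $C_0\ge3c^\sigma$ such that $\log_2(4x)\le C_0x^{1-\sigma}$ for all $x\ge1$, and define
$$Z(t)=C_0\bar R+\varepsilon^\sigma\sum_{k=1}^N\min(\eta_k,t)^\sigma .$$
We claim that
$$Q(t)\le4Z(t)\,t^{-\sigma}\qquad(c\le t\le\bar R). \tag{16}$$

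To prove this, assume $Q=Q(t)\ge1$ and make every step of size at least $t$ a checkpoint. These steps end $Q$ consecutive stretches of the suffix. In one stretch, let $b_1,\dots,b_m$ be the steps in $[c,t)$, and set $b_{m+1}=t$. Let $a_i$ be $c+\varepsilon b_{i+1}$ plus the sum of the run of steps below $c$ that immediately precedes the $(i+1)$-st step of size at least $c$.

Add the set $T$ supplied by Lemma 7 to the checkpoints. The piece preceding a checkpoint $b$ with gap sum $s$ has sum at least $s+\varepsilon\min(b,t)+c$. Also, $b/(s+\varepsilon b+c)$ increases in $b$. Hence the $j$-th stretch contributes at least
$$\frac{t}{\lambda\Psi(T)}\ge\frac{t}{\lambda Z_j^{1/\sigma}},\qquad Z_j=\sum_ia_i^\sigma,$$
to the product (13).

Subadditivity of $x\mapsto x^\sigma$ and $N\le3\bar R$ give $\sum_jZ_j\le Z(t)$. By the AM–GM inequality and Lemma 6,
$$\Big(\frac{t^\sigma Q}{2Z(t)}\Big)^{Q/\sigma}\le4\bar R .$$
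If (16) failed, this would give $Q\le\log_2(4\bar R)\le Z(t)t^{-\sigma}$, a contradiction. This proves (16).

By (16), for almost every $t\in[c,\bar R]$,
$$Z'(t)=\sigma\varepsilon^\sigma t^{\sigma-1}Q(t)\le4\varepsilon^\sigma Z(t)/t .$$
Since $Z(c)\le2C_0\bar R$, integration gives $Z(t)\le2C_0\bar R\,t^{4\varepsilon^\sigma}$. Put $\nu'=\sigma-4\varepsilon^\sigma$, which lies in $(0,1)$ for small $\varepsilon$. Then
$$Q(t)\le8C_0\bar R\,t^{-\nu'}\qquad(0<t\le\bar R),$$
where the range $t<c$ follows from $N\le3\bar R$.

Finally, let $S=\bar R^{1/(2-\nu')}\le\bar R$. By Lemma 4,
$$\frac\kappa4\le\sum_k\eta_k\le\int_0^SQ(t)\,dt+\frac1S\sum_k\eta_k^2\le C\Big(\bar RS^{1-\nu'}+\frac{\bar R^2}S\Big)=2C\bar R^{\frac{3-2\nu'}{2-\nu'}},$$
where $C$ depends only on $\varepsilon$. Since $\nu'\to\nu$ as $\varepsilon\to0$, the lower bound follows. The matching upper bound on $R^*(\kappa)$ is Theorem 1 with $K$ large. ∎

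**Remark 2.** The horizon $K$ is arbitrary, so decreasing the step-sizes near the end of a run cannot improve the exponent. The bound concerns uniform guarantees: the hard instance, including $n$ and $p$, depends on the schedule. Of its local costs, $n-1$ have tiny constants $L_i$ and $\mu_i$, and their ratios $L_i/\mu_i$ may be large, as Assumption 1 permits.

## 6. Comparison with Standard Schedules

**Constant step-sizes.** Suppose $h_k\equiv h$ attains a floor $R$, with $\kappa\ge4$. Applying (4) to $F(x)=x^2/2$ forces $h<2$. The suffix of Section 5 then has $N\ge\kappa/8$, and Lemma 4 gives $R\ge\kappa/24-1$. Conversely, the exact step with $h=1$ contracts by $1-1/\kappa$, so (3) gives the floor $2\kappa$. The best constant step-size therefore has floor $\Theta(\kappa)$, and Theorem 1 improves it by a factor $\kappa^{1-\gamma-o(1)}$.

**Undamped silver step-sizes.** Let $\rho=1+\sqrt2$. The silver blocks are $H_0=\emptyset$ and $H_{j+1}=(H_j,\,1+\rho^{j-1},\,H_j)$. The block $H_j$ has mass $\rho^j-1$, and the product of $|1-h|$ over its steps is $\rho^{-j}$.

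Consider $f(x)=x^2/2$, with an initial error and additive errors of size at most $\delta$. Let $G_j\delta$ be the largest possible error after $H_j$. Then $G_0=1$ and $G_{j+1}=(1+1/\rho)G_j=\sqrt2\,G_j$. The next step raises the error to at least $2^{j/2}\rho^{j-1}\delta$. Thus a silver block of mass $S$ can amplify additive errors by order $S^{1+\nu/2}$. By Lemma 2(iii) and scaling, a damped block amplifies them by only $O(S^{1+\varepsilon})$.

## 7. Conclusions and Future Directions

We determined how much the accuracy of QuAGD can be improved by predetermined positive step-sizes. Uniformly over dimensions and network sizes, the optimal floor is $\kappa^{\gamma+o(1)}\Delta\sqrt p$ with $\gamma=0.8503\ldots$. A damped silver schedule attains it without changing the quantizer or the averaging routine.

It remains open whether the factor $\kappa^{o(1)}$ can be removed, and what the optimal floor is for fixed $n$ or fixed $p$. The lower bound does not cover negative or adaptive step-sizes, momentum, dithering, or error feedback.

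## References

- Agarwal, N., Goel, S., and Zhang, C. (2021). Acceleration via fractal learning rate schedules. arXiv:2103.01338.
- Altschuler, J.M. and Parrilo, P.A. (2023a). Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule. arXiv:2309.07879.
- Altschuler, J.M. and Parrilo, P.A. (2023b). Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization. arXiv:2309.16530.
- Grimmer, B., Shu, K., and Wang, A.L. (2024). Composing optimized stepsize schedules for gradient descent. arXiv:2410.16249.
- Jeong, Y. and Hong, Y. (2026). Silver rate is sharp for gradient descent. arXiv:2611.30100.
- Liu, K. and Ye, Y. (2026). Silver rate is (almost) optimal for gradient descent: The strongly convex case. arXiv:2609.26873.
- Ma, J. and Chen, Y. (2026). A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418.
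- Nemirovsky, A.S. and Yudin, D.B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.
- Rikos, A.I., Jiang, W., Charalambous, T., and Johansson, K.H. (2023a). Distributed optimization with gradient descent and quantized communication. *IFAC-PapersOnLine*, 56(2), 5900–5906. Corrected version: arXiv:2211.10855.
- Rikos, A.I., Jiang, W., Charalambous, T., and Johansson, K.H. (2023b). Distributed optimization via gradient descent with event-triggered zooming over quantized communication. *IEEE Conference on Decision and Control*.
- Vernimmen, P. and Glineur, F. (2025). Empirical and computer-aided robustness analysis of long-step and accelerated methods in smooth convex optimization. arXiv:2506.09730.
- Wu, R., Du, X., Doostmohammadian, M., Johansson, K.H., and Rikos, A.I. (2026). Distributed optimization with Nesterov momentum and finite-time quantized averaging over directed networks: Extended version. arXiv:2604.16906.
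- Ye, Y. and Liu, K. (2026). Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152.
- Zhang, Z. and Jiang, R. (2024). Accelerated gradient descent by concatenation of stepsize schedules. arXiv:2410.12395.
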